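# CORE: Confidence Intervals for Traffic Demand with Optimal Coverage Guarantees in Every District

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Guarantee a citywide coverage error of at most $(1/2+\delta)/T$, together with prescribed bounds for all regions and overlapping districts, on arbitrary data.
- Determine the least loss of efficiency that such guarantees force, up to a factor independent of the number of regions and districts.
- Show that $1/2$ is the optimal constant.

## Abstract

Traffic operators need prediction intervals for many regions at once. For their method CONTINA, Yang et al. (2025) state an average coverage error of $c/T$ after $T$ steps, and a slower worst-region bound under an independence assumption. We show that the first statement fails for their update rule, and we prove stronger guarantees for a new method, CORE (Conformal intervals with a Reservoir of Errors). Given any family of districts $A$ and tolerances $c_A\ge 1/2+\delta$, CORE keeps the coverage error of every district at most $c_A/T$ on every data sequence. When the $N$ demand series are conditionally independent, its long-run mean squared conditional coverage error is $O(\lambda/N)$ plus a multiple of the error of the base model. Here $\lambda$ is the first Dirichlet eigenvalue of the polyhedron defined by the tolerances. We prove a matching lower bound for every method, and show that constants below $1/2$ force a fixed fraction of empty or infinite intervals. In particular, errors of $(1/2+\delta)/T$ for the city and $D/T$ for every series cost $\Theta(D^{-2}+N^{-2})$. A single-stream rule run in each region, including the recent rate-optimal ones, pays a cost bounded away from zero for the same citywide guarantee.

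## 1. Introduction

Models for bike rebalancing and taxi dispatching take an interval for the demand in each region as input. Yang et al. (2025) proposed CONTINA to produce these intervals online, with two guarantees for a target level $1-\alpha$. The first is $|\mathrm{cov}-(1-\alpha)|\le c/T$ for the average coverage on arbitrary data, where $c\approx400$ for their parameters. The second assumes that errors at least $K$ steps apart are independent, and bounds the lowest coverage among $n$ regions:
$$\mathrm{minRC}\ge 1-\alpha-c_1/T-\sqrt{c_2K\log n/T}.$$

We ask how far such guarantees can be improved. Two requirements compete. 1) **Validity**: coverage should be close to the target on any data, in the city, in each region, and in each district that an operator manages. 2) **Efficiency**: when the base model is accurate, each interval should have conditional coverage close to the target. Validity alone is easy, since a fixed schedule of empty and infinite intervals has error at most $1/(2T)$ everywhere.

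This paper makes two contributions.

1. **Algorithmically:** We introduce CORE, which couples the regions through a shared reservoir of past errors. It handles arbitrary overlapping districts. For the city and its regions we also give a closed-form update.
2. **Theoretically:** We lower the constant in the average guarantee to $1/2+\delta$. We remove the independence assumption and the term $\sqrt{K\log n/T}$ from the worst-region guarantee. For every system of districts, we prove matching upper and lower bounds on the resulting loss of efficiency.

| Method | Citywide error | Worst-region error | Long-run efficiency loss, i.i.d. scores |
|---|---|---|---|
| CONTINA (see Proposition 5) | need not vanish | need not vanish | not analyzed |
| Any deterministic single-stream rule, run on each series | $c/T$ | $c/T$ | $\Omega(c^{-2})$ |
| CORE, $N$ series | $(1/2+\delta)/T$ | $D/T$ | $\Theta(D^{-2}+N^{-2})$, optimal |

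Section 2 discusses earlier work and Section 3 describes the method. Section 4 states the theorems, Section 5 applies them to three district systems, and Section 6 concludes. The proofs of the theorems are in the Appendix.

## 2. Literature review and preliminary

### 2.1 Online conformal prediction

Adaptive conformal inference (Gibbs and Candès, 2021) has coverage error $O(1/(\gamma T))$ with a constant learning rate $\gamma$. Angelopoulos et al. (2023) obtain coverage by feeding back the cumulative error. Angelopoulos et al. (2024) allow varying learning rates, with a bound that involves the total variation of $1/\gamma_t$.

CONTINA combines conformalized quantile regression (Romano et al., 2019) with an Adam-type learning rate in each region. Its proof treats the total variation of $1/\gamma_t$ as a telescoping sum, although $\gamma_t$ is not monotone. Reddi et al. (2018) found a similar gap in the analysis of Adam. Proposition 5 shows that the conclusion itself fails.

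### 2.2 The cost of enforcing coverage

The closest results concern a single stream. Gui et al. (2026) show that a coverage error of $O(T^{-a})$ on all sequences costs order $T^{\max\{1/2,a\}}$ disagreements with an oracle on i.i.d. data. They also note that a tolerance of $1/2$ is always feasible using empty and full sets. Liang et al. (2026) find the optimal exponents for the root mean squared conditional coverage error and attain them with BarrierCP. We use the time-averaged square of their criterion. Liu (2026) studies the cost of hard miscoverage quotas.

### 2.3 Many series and many groups

Lin et al. (2022) and Tu and Giesecke (2026) study conformal prediction for panel data. Bastani et al. (2022), Ramalingam et al. (2025) and Bharti et al. (2026) treat overlapping groups with one prediction per round, and their coverage bounds decay roughly like $T^{-1/2}$. To our knowledge, the optimal trade-off for simultaneous predictions has not been determined, even for a city and its regions.

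Our analysis builds on two earlier ideas. The link between quadratic control costs and exit probabilities is classical for diffusions (Fleming, 1978). Smirnov and Vershynin (2026) keep a symmetric random walk in a convex body by discarding steps, and bound the number of discards through Fisher information and the Dirichlet eigenvalue. From their work we take the comparison with a Metropolis-type chain that preserves a density of small Fisher information.

### 2.4 Challenges of simultaneous prediction

1. **Common shocks.** All intervals are issued before any outcome is seen, so all of them may miss together.
2. **Overlap.** Correcting one district changes the error of every district that meets it.
3. **Limited control.** A miscoverage probability lies in $[0,1]$, and the base model may be biased. The unbounded drifts used for diffusions are unavailable.

## 3. Method

### 3.1 Problem definition

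There are $N$ series with real outcomes $y_{t,i}$. For inflow and outflow in $n$ regions, $N=2n$. At step $t$ a method issues one interval per series and then observes all outcomes. Let $\mathrm{err}_{t,i}\in\{0,1\}$ indicate a miss. Fix $\alpha\in(0,1)$ and put
$$\sigma^2=\alpha(1-\alpha),\qquad S_{T,i}=\sum_{t\le T}(\mathrm{err}_{t,i}-\alpha).$$

A *district* is a nonempty set $A$ of series. Write $x(A)=\sum_{i\in A}x_i$. The empirical coverage of $A$ is
$$\mathrm{cov}_A(T)=1-\alpha-\frac{S_T(A)}{|A|T}.$$
We are given a family $\mathcal A$ of districts and tolerances $c_A(t)$, nondecreasing in $t$. A method is **valid** if, for every data sequence and every outcome of its random choices,
$$|\mathrm{cov}_A(T)-(1-\alpha)|\le c_A(T)/T\qquad\text{for all }A\in\mathcal A,\ T\ge1 .$$
Equivalently, $S_T$ always lies in
$$K_T=\{x\in\mathbb R^N:\ |x(A)|\le c_A(T)|A|\text{ for all }A\in\mathcal A\}.$$

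For random data, let $\mathcal F_t$ contain everything known when the intervals of step $t$ are issued, and let $p_{t,i}=\mathbb P(\mathrm{err}_{t,i}=1\mid\mathcal F_t)$. We measure **efficiency** by the conditional coverage error
$$\mathrm{CCE}_T=\frac1{NT}\sum_{t\le T}\sum_i\mathbb E(p_{t,i}-\alpha)^2 .$$
The expected fraction of intervals equal to $\emptyset$ or $\mathbb R$ is at most $\mathrm{CCE}_T/\min\{\alpha,1-\alpha\}^2$.

This criterion also controls length. Suppose the length in series $i$ is $\ell_i(p_{t,i})$, with $|\ell_i''|\le m$ on $[0,1]$. Since $\sum_t\mathbb E(p_{t,i}-\alpha)=\mathbb ES_{T,i}$, Taylor's formula bounds the mean excess over the ideal lengths $\ell_i(\alpha)$ by $\frac m2\mathrm{CCE}_T+\max_i|\ell_i'(\alpha)\,\mathbb ES_{T,i}|/T$.

A base model, such as conformalized quantile regression, supplies an interval $I_{t,i}(a)$ for each level $a\in[0,1]$. As usual, $I_{t,i}(0)=\mathbb R$ and $I_{t,i}(1)=\emptyset$. Let $\eta_{t,i}$ be an $\mathcal F_t$-measurable bound on its miscalibration, and let $B_T$ be the mean square of these bounds:
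$$\sup_a\big|\mathbb P(y_{t,i}\notin I_{t,i}(a)\mid\mathcal F_t)-a\big|\le\eta_{t,i},\qquad B_T=\frac1{NT}\sum_{t\le T}\sum_i\mathbb E\eta_{t,i}^2 .$$
For example, suppose each series has scores with a fixed continuous law, and the scores at step $t$ are independent of $\mathcal F_t$. Empirical quantiles of the past scores then give $B_T=O(\log(2T)/T)$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

A *test function* for a convex set $K$ is a nonzero, compactly supported Lipschitz function that vanishes outside $K$. With the infimum taken over test functions, define
$$\lambda(K)=\inf_\varphi\frac{\int\|\nabla\varphi\|_2^2}{\int\varphi^2},\qquad \Lambda_T=\frac1{NT}\sum_{t\le T}\lambda(K_t).$$
The eigenvalue $\lambda$ is translation invariant, does not increase when $K$ grows, and satisfies $\lambda(aK)=\lambda(K)/a^2$. It equals $\pi^2/w^2$ for a slab of width $w$ and $N\pi^2/w^2$ for a cube of side $w$.

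### 3.2 Dynamic updating of confidence intervals

Fix $\delta\in(0,1]$ and set $\varepsilon=\frac12\min\{\alpha,1-\alpha,\delta/2\}$.

A *reservoir* is an online rule that starts at $r_0=0$, receives $\xi_t\in[-1,1]^N$, and updates
$$r_{t,i}=r_{t-1,i}+s_{t,i}\xi_{t,i}+u_{t,i},\qquad s_{t,i}\in[0,1],\quad |u_{t,i}|\le\varepsilon. \tag{1}$$
It accepts a fraction of each input and adds a small correction. Its cost is
$$G_t=\sum_i\big[(1-s_{t,i})^2+u_{t,i}^2\big].$$

CORE stores most of the cumulative error in the reservoir. The remainder $z_t$ is defined by
$$S_{t,i}=r_{t,i}+z_{t,i}+\alpha-\tfrac12 . \tag{2}$$
When $z_{t,i}=0$, either next outcome leaves the cumulative error at distance exactly $1/2$ from $r_{t,i}$. This is the best position from which to meet a common shock.

At step $t$, each series is treated as follows, where $z=z_{t-1,i}$.

1. If $|z|\le\varepsilon$, the series is *regular* and $a_{t,i}=\alpha-z$. Otherwise it is *forced*, with $a_{t,i}=0$ if $z>\varepsilon$ and $a_{t,i}=1$ if $z<-\varepsilon$. Issue $I_{t,i}(a_{t,i})$.
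2. Observe the outcome and put $w=z+\mathrm{err}_{t,i}-\alpha$.
3. For a regular series set $\zeta_{t,i}=0$. For a forced series, let $\bar\zeta=1-\alpha+\varepsilon$ if $w\ge0$ and $\bar\zeta=-\alpha-\varepsilon$ if $w<0$. Using a fresh independent coin, set $\zeta_{t,i}=\bar\zeta$ with probability $w/\bar\zeta$, and $\zeta_{t,i}=0$ otherwise.
4. Send $\xi_{t,i}=w-\zeta_{t,i}$ to the reservoir.

The coin lets a forced series return to $z\approx0$ without biasing the input of the reservoir.

### 3.3 A reservoir for arbitrary districts

Partition the series into $\chi$ nonempty classes. Theorem 2 explains how to choose them. Epoch $j\ge0$ consists of the steps $2^j\le t<2^{j+1}$ and uses the symmetric convex body
$$L_j=\frac1\chi\Big(\frac\delta6K_{2^j}\ \cap\ \frac\varepsilon2\,2^{j/2}[-1,1]^N\Big).$$
Let $M=64/\varepsilon^2$ and let $\mathbf e_i$ be the $i$th unit vector. For a convex function $W$ on $L_j$, define
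$$
\begin{aligned}
(\mathcal T_iW)(r)=\min_{s,u}\max_{|m|\le1}\Big\{&(1-s)^2+u^2-Mm^2\\
&+\tfrac{1+m}2W(r+(u+s)\mathbf e_i)+\tfrac{1-m}2W(r+(u-s)\mathbf e_i)\Big\}.
\end{aligned}\tag{3}
$$
The minimum is over $s\in[0,1]$ and $|u|\le\varepsilon/4$ such that both points lie in $L_j$. The variable $m$ stands for the unknown bias of the base model.

Choose $\theta\in(0,1)$ with $(1-\theta)\max_{r\in L_j}\|r\|_2\le\min\{\varepsilon/4,2^{-j/2}\}$. For a class $\{i_1,\dots,i_l\}$, let $W_0,\dots,W_l$ solve
$$W_l=\theta W_0,\qquad W_{h-1}=\mathcal T_{i_h}W_h\quad(1\le h\le l). \tag{4}$$
Appendix A shows that these functions exist.

Each class holds its own vector, set to zero when the epoch begins. At step $t$, for $h=1,\dots,l$, it takes the minimizer $(s,u)$ for $\mathcal T_{i_h}W_h$ at its current vector and adds $(s\xi_{t,i_h}+u)\mathbf e_{i_h}$. It then multiplies the vector by $\theta$.

The content $r_{2^j-1}$ left by the previous epoch is removed in $2^j$ equal portions, one per step. The state $r_t$ is the sum of the class vectors and the part not yet removed.

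### 3.4 A closed-form reservoir for the city and its regions

Suppose we need only the tolerance $1/2+\delta$ for the city and a constant $D\ge1$ for each series. Put $R=D-1$, $b=\varepsilon/3$ and $H=448$. If $R<6H/b$, take $s=u=0$. Otherwise let $f$ be the odd function with
$$f(x)=\min\Big\{b,\ \frac H{R-x}-\frac HR\Big\}\quad(0\le x<R),\qquad f(x)=b\quad(x\ge R).$$
At step $t$ compute $f_i=f(r_{t-1,i})$, their mean $\bar f$, and
$$s_i^\circ=\mathbb I(|f_i|<b),\qquad \mu^\circ=\frac1N\sum_is_i^\circ\xi_{t,i}.$$
Set $(s_t,\mu)=(s^\circ,\mu^\circ)$ if $|\mu^\circ|\le b/6$, and $(s_t,\mu)=(0,0)$ otherwise. Finally, set $u_{t,i}=\bar f-f_i-\mu$.

## 4. Theoretical results

Throughout, $C$ denotes a constant that depends only on $\alpha$ and $\delta$.

**Theorem 1 (Coverage guarantee for every district).** *Let $\mathcal A$ be any family of districts with $c_A(t)\ge1/2+\delta$. For any base model and any partition into classes, CORE with the reservoir of Section 3.3 is valid.*

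For instance, give the city the tolerance $1/2+\delta$ and each series a tolerance $D\ge1/2+\delta$. On arbitrary data and for all $T$,
$$|\mathrm{cov}-(1-\alpha)|\le\frac{1/2+\delta}{T},\qquad \mathrm{minRC}\ge1-\alpha-\frac DT .$$
The next theorem shows that these guarantees are compatible with informative intervals.

**Theorem 2 (Efficiency guarantee).** *In the setting of Theorem 1, suppose that at every step the outcomes within each class are conditionally independent given $\mathcal F_t$. Then, for all $T$,*
$$\mathrm{CCE}_T\le C\chi^2\Big(\Lambda_T+\frac{\log(2T)}T\Big)+CB_T .$$

Nothing is assumed about stationarity, dependence over time, or dependence between classes. On a grid with conditional spatial dependence of range $h$, sorting the series by flow direction and by cell coordinates modulo $h+1$ gives $\chi\le2(h+1)^2$.

**Theorem 3 (Optimality).** *Consider any valid method. It may be randomized and may know the law of the data.*

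*(a) If $c_A(t)=c<1/2$, at least $(1-2c)|A|$ of the intervals in $A$ at step $t$ are $\emptyset$ or $\mathbb R$. If the whole city has this tolerance at all steps, then $\mathrm{CCE}_T\ge(1-2c)\min\{\alpha,1-\alpha\}^2$.*

*(b) If all tolerances are at least $1/2$, then under every law for which the $N$ outcomes of each step are conditionally independent given $\mathcal F_t$,*
$$\mathrm{CCE}_T\ge\frac{\sigma^4}{96}\Lambda_T-\frac{\sigma^2\log(T+2)}{2T}.$$

When $\chi=1$ and $B_T=O(\log(2T)/T)$, the least possible $\mathrm{CCE}_T$ is therefore of order $\Lambda_T$, up to an additive $O(\log(2T)/T)$. The constants do not depend on $N$, on the number of districts, or on their overlaps.

**Theorem 4 (Guarantee for the closed-form update).** *With the reservoir of Section 3.4, CORE uses $O(N)$ operations per step besides the base model. On all data, its coverage error is at most $(1/2+\delta)/T$ for the city and $D/T$ for every series. Under every law of the data,*
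$$\mathrm{CCE}_T\le C\Big(\frac1{D^2}+\frac1N+\varrho_T+B_T+\frac1T\Big),$$
*where*
$$\varrho_T=\frac1{N^2T}\sum_{t\le T}\sum_{i\ne i'}\mathbb E\big|\mathrm{Cov}(\mathrm{err}_{t,i},\mathrm{err}_{t,i'}\mid\mathcal F_t)\big| .$$

This version needs no knowledge of the dependence structure. For conditionally independent series with $B_T\to0$, its long-run order is optimal whenever $D\le\sqrt N$.

The last result explains why the learning rate of CONTINA had to be replaced. In one region, with $g_t=\mathrm{err}_t-\alpha$, that method updates its level by
$$v_t=\beta v_{t-1}+(1-\beta)g_t^2,\qquad a_{t+1}=a_t-\frac{\gamma g_t}{\sqrt{v_t}+\epsilon_0}.$$
Here $v_0=0$, $\beta\in(0,1)$, $\gamma,\epsilon_0>0$, and $\mathrm{err}_t$ is the average of the inflow and outflow misses. The intervals are $\mathbb R$ if $a_t<0$ and $\emptyset$ if $a_t>1$.

**Proposition 5 (Undercoverage of CONTINA).** *Let $\alpha<1/2$. On every sequence with $\mathrm{err}_t\in\{0,1\}$ for all $t$,*
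$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathrm{err}_t\ \ge\ \alpha+\frac{(1-\beta)(1-2\alpha)\alpha^2(\sigma+\epsilon_0)}{2(1+\beta)(1+\epsilon_0)^2}\ >\ \alpha .$$

The hypothesis holds whenever the two flows have the same data and predictions, so Theorem 1 of Yang et al. (2025) is false as stated. The direction of the bias agrees with the coverages of 89.6% and 89.7% that they report for a 90% target.

## 5. Examples

In this section $\chi=1$, $D\ge3/2$ and $B_T=O(\log(2T)/T)$. Applying Lemma 3 of the Appendix to the slabs that define $K_t$ gives
$$\lambda(K_t)\le\pi^2\sum_{A\in\mathcal A}\frac1{c_A(t)^2|A|}. \tag{5}$$

### 5.1 The city and its regions

Take the tolerance $1/2+\delta$ for the city and $D$ for each series. Inequality (5) gives $\Lambda_T=O(D^{-2}+N^{-2})$. The reverse bound holds because $K_t$ lies in both the cube $[-D,D]^N$ and the slab of the city. The optimal long-run CCE is thus $\Theta(D^{-2}+N^{-2})$.

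Compare this with a deterministic single-stream rule run separately on each series, such as BarrierCP or the truncation rule of Gui et al. (2026). Feeding all series the same data shows that a citywide constant $c$ requires the constant $c$ on each series. Theorem 3(b) with $N=1$ then gives
$$\liminf_T\mathrm{CCE}_T\ge\frac{\pi^2\sigma^4}{384c^2}.$$
For $c=1/2+\delta$ this stays bounded away from zero, whereas the cost of CORE tends to zero as $D$ and $N$ grow.

Tolerances may also grow with time. Giving each series the tolerance $2\sqrt t$ yields, on all data, a citywide error of at most $(1/2+\delta)/T$ and $\mathrm{minRC}\ge1-\alpha-2/\sqrt T$. The cost is $\mathrm{CCE}_T=O(N^{-2}+\log(2T)/T)$. For $N=1$ and $c(t)=t^{1-a}$ with $1/2<a<1$, Theorems 2 and 3 give the order $T^{-2(1-a)}$. This is the time-averaged form of the rate of Liang et al. (2026).

### 5.2 Nested districts

Let $N$ be a power of four, and divide the city recursively into four equal parts. Give each district of size $4^j$ the tolerance $1/2+\delta+D(j+1)4^{-j}$. By (5),
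$$\Lambda_T\le\frac{\pi^2}{D^2}\sum_{j\ge0}\frac1{(j+1)^2}=O(D^{-2}).$$
The whole hierarchy costs only a constant factor more than the individual series alone.

### 5.3 Overlapping districts

Take any $m$ districts of size at least $4D^2\log(4m)$, such as all sufficiently large rectangles in a grid. Give each the tolerance $1/2+\delta$.

The function $q(x)=\max_A|x(A)|/(c_A|A|)$ is $1/D$-Lipschitz. Let $g$ be the density of $\mathcal N(0,\frac{D^2}8I)$. A Gaussian tail bound and a union bound give $q\le1/2$ with probability at least $1/2$ under $g$. Hence $\varphi=\sqrt g\,(1-q)_+$ satisfies
$$\int\varphi^2\ge\frac18,\qquad\int\|\nabla\varphi\|_2^2\le\frac{4N+2}{D^2}.$$
A cutoff at infinity gives $\Lambda_T\le48/D^2$. By Lemma 3, adding the tolerance $D$ for every series keeps the cost at $O(D^{-2})$.

## 6. Conclusion

CORE gives coverage guarantees on arbitrary data for the city, every region and any system of districts. Its citywide constant can be arbitrarily close to the optimal value $1/2$. For conditionally independent series, one eigenvalue determines the order of the efficiency that such guarantees cost, and CORE attains that order.

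The results are theoretical, and we report no experiments. The constants are large and have not been optimized. The general reservoir solves a dynamic program in dimension $N$, and we claim computational efficiency only for the update of Section 3.4. Open questions include a fast optimal rule for all districts, the sharp dependence on $\chi$, and efficiency bounds at each individual step.

## Appendix A. Implementation details

We check that Section 3.3 is well defined. Let $\mathcal W$ be the set of bounded, even, convex, lower semicontinuous functions on $L_j$. It is complete in the supremum norm.

The feasible triples $(r,s,u)$ in (3) form a compact convex set, and $(s,u)=(0,0)$ is feasible for every $r\in L_j$. For $W\in\mathcal W$, the inner maximum is bounded, jointly convex and lower semicontinuous on this set. It is strictly convex in $(s,u)$. The minimizer therefore exists and is unique, and it is measurable because its graph is Borel.

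Partial minimization preserves boundedness, convexity and lower semicontinuity. The substitution $(r,u,m)\mapsto(-r,-u,-m)$ shows that $\mathcal T_iW$ is even. Thus $\mathcal T_i$ maps $\mathcal W$ to itself.

The operator $\mathcal T_i$ is monotone and commutes with adding constants, so it is nonexpansive. Hence $W\mapsto\mathcal T_{i_1}\cdots\mathcal T_{i_l}(\theta W)$ is a contraction. Its fixed point $W_0$ gives the solution of (4). Being even and convex, $W_0$ is minimal at $0$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

**Lemma 1.** *With any reservoir, $\|S_t-r_t\|_\infty\le1/2+\delta/2$ and $|\xi_{t,i}|\le1$. Every coin probability $w/\bar\zeta$ lies in $[0,1-\varepsilon]$.*

*Proof.* We show by induction that $z_{t,i}\in[-\alpha-2\varepsilon,1-\alpha+2\varepsilon]$. This holds for $z_{0,i}=1/2-\alpha$. Let $U=[-\alpha-\varepsilon,1-\alpha+\varepsilon]$, and omit the indices.

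For a regular series, $w\in U$, $\zeta=0$ and $\xi=\mathrm{err}-a\in[-1,1]$.

For a forced series, $w=z-\alpha$ if $z>\varepsilon$, and $w=z+1-\alpha$ if $z<-\varepsilon$. Since $2\varepsilon\le\min\{\alpha,1-\alpha\}$, both cases give $w\in[-\alpha,1-\alpha]$. Therefore $0\le w/\bar\zeta\le1-\varepsilon/|\bar\zeta|\le1-\varepsilon$, and $|\xi|\le|\bar\zeta|\le1$.

In all cases $w,\zeta\in U$. Equations (1) and (2) give
$$z_t=(1-s)w+s\zeta-u=\zeta+(1-s)\xi-u. \tag{6}$$
The middle expression lies in $U+[-\varepsilon,\varepsilon]$, which completes the induction. Finally, $|z_t+\alpha-1/2|\le1/2+2\varepsilon\le1/2+\delta/2$. ∎

*Proof of Theorem 1.* By (3) and convexity, each class vector stays in $L_j$. It is supported on its own class. At the end of an epoch the older content has been fully removed, so the content passed to epoch $j\ge1$ lies in $\chi L_{j-1}\subset\chi L_j$. It follows that
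$$r_t\in2\chi L_j\subset(\delta/3)K_t .$$

The correction in each coordinate has three parts, from (3), from multiplication by $\theta$, and from removal of old content. Their sizes are at most $\varepsilon/4$, $\varepsilon/4$ and $\varepsilon/2$, so (1) holds. Lemma 1 gives
$$\frac{|S_t(A)|}{|A|}\le\frac12+\frac\delta2+\frac\delta3c_A(t)\le c_A(t).$$
The last step uses $(1-\delta/3)(1/2+\delta)\ge1/2+\delta/2$ for $\delta\le1$. ∎

### B.2 Proof of Theorem 2

We first reduce efficiency to the cost of the reservoir.

**Lemma 2.** *With any reservoir, $|\mathbb E[\xi_{t,i}\mid\mathcal F_t]|\le\eta_{t,i}$ and*
$$\mathrm{CCE}_T\le2B_T+\frac2{\varepsilon T}+\frac4{\varepsilon^3NT}\sum_{t\le T}\mathbb EG_t .$$

*Proof.* The conditional mean of $\xi_{t,i}$ is $p_{t,i}-a_{t,i}$ for a regular series and $0$ for a forced one. This proves the first claim.

Let $q_{t,i}=\min\{1,z_{t-1,i}^2/\varepsilon^2\}$. It bounds both $(a_{t,i}-\alpha)^2$ and the indicator that series $i$ is forced at step $t$. By (6),
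$$q_{t+1,i}\le\mathbb I(\zeta_{t,i}\ne0)+2\varepsilon^{-2}\big[(1-s_{t,i})^2+u_{t,i}^2\big].$$
By Lemma 1, $\mathbb P(\zeta_{t,i}\ne0\mid\mathcal F_t)\le(1-\varepsilon)q_{t,i}$. So $X_t=\sum_i\mathbb Eq_{t,i}$ satisfies $X_1\le N$ and $X_{t+1}\le(1-\varepsilon)X_t+2\varepsilon^{-2}\mathbb EG_t$. Summing gives
$$\sum_{t\le T}X_t\le\frac N\varepsilon+\frac2{\varepsilon^3}\sum_{t\le T}\mathbb EG_t .$$
Now use $(p_{t,i}-\alpha)^2\le2q_{t,i}+2\eta_{t,i}^2$. ∎

The next lemma uses the averaging argument of Lieb (1983).

**Lemma 3.** *For origin-symmetric convex sets $E_1,\dots,E_m$ with nonempty interior, $\lambda(\bigcap_hE_h)\le4\sum_h\lambda(E_h)$.*

*Proof.* Take test functions $\varphi_h$ for $E_h/2$ with $\int\varphi_h^2=1$, and put
$$\Phi_\tau(x)=\varphi_1(x)\prod_{h\ge2}\varphi_h(x-\tau_h).$$
Integrate over $x$ and all shifts $\tau_h$. The integral of $\Phi_\tau^2$ is $1$. The integral of $\|\nabla\Phi_\tau\|_2^2$ is $\sum_h\int\|\nabla\varphi_h\|_2^2$, because $\int\varphi_h\nabla\varphi_h=0$ removes the cross terms. Some nonzero $\Phi_\tau$ therefore has Rayleigh quotient at most this sum.

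Any two points where $\Phi_\tau\ne0$ differ by an element of every $E_h$. A translate of $\Phi_\tau$ is thus a test function for the intersection. Take infima and use $\lambda(E_h/2)=4\lambda(E_h)$. ∎

We next construct a Metropolis-type chain whose drift is small everywhere.

**Lemma 4.** *Let $k\ge2$ be an integer, let $(\varphi_x)_{x\in\mathbb Z}$ be nonnegative and finitely supported, and put $\rho_x=\varphi_x^2$. There is a Markov chain on $\{x:\rho_x>0\}$ with steps in $\{-1,0,1\}$, reversible for $\rho$, whose up and down probabilities satisfy $P_x^\pm\le1/2$, $|P_x^+-P_x^-|\le1/k$, and*
$$\sum_x\rho_x\big(1-2\min\{P_x^+,P_x^-\}\big)^2\le30k^3\mathcal E,\qquad\text{where }\mathcal E=\sum_x(\varphi_{x+1}-\varphi_x)^2 .$$

*Proof.* Call the edge $\{x,x+1\}$ *steep* if
$$\min\{\rho_x,\rho_{x+1}\}\le(1-1/k)\max\{\rho_x,\rho_{x+1}\}.$$
For each edge, let $d$ be its distance to the nearest steep edge, measured between left endpoints. Give the edge the weight
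$$\tfrac12\min\{\rho_x,\rho_{x+1}\}\min\{1,d/k\}.$$
Let $P_x^\pm$ be the weight of the corresponding edge divided by $\rho_x$. The chain is reversible, and $P_x^\pm\le1/2$.

If an edge at $x$ is steep, one probability is $0$ and the other is at most $1/(2k)$. Otherwise
$$2P_x^\pm=\min\{1,\rho_{x\pm1}/\rho_x\}\min\{1,d^\pm/k\},$$
and each factor differs by at most $1/k$ between the two signs. This proves the drift bound.

Suppose both edges at $x$ have $d\ge k$. Since $(1-\rho_{x\pm1}/\rho_x)_+\le2|\varphi_x-\varphi_{x\pm1}|/\varphi_x$, the term of $x$ is at most $4\sum_\pm(\varphi_x-\varphi_{x\pm1})^2$. These vertices contribute at most $8\mathcal E$.

From any other vertex $x$, one reaches an endpoint $x'$ of a steep edge through at most $k-1$ edges that are not steep. Hence $\rho_x\le(1-1/k)^{-(k-1)}\rho_{x'}\le e\rho_{x'}$. On a steep edge, the smaller value of $\varphi$ is at most $1-1/(2k)$ times the larger. So $\rho_{x'}\le4k^2(\Delta\varphi)^2$, where $\Delta\varphi$ is the difference across that edge.

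Each steep edge is reached in this way from at most $2k$ vertices. These vertices therefore contribute at most $8ek^3\mathcal E$, and $8+8ek^3\le30k^3$. ∎

**Lemma 5.** *Let $k=\lceil16/\varepsilon\rceil$. For every $W\in\mathcal W$ and every test function $\varphi\ge0$ for $L_j$,*
$$\int(\mathcal T_iW)\varphi^2\le\int W\varphi^2+360k^3\int(\partial_i\varphi)^2 .$$

*Proof.* Apply Lemma 4 to $\varphi$ on each coset of $2\mathbb Z\mathbf e_i$. Fix $r$ with $\varphi(r)>0$, and let $Z\in\{-2,0,2\}$ be the displacement of the chain from $r$. Put
$$s_0=2\min\{P^+,P^-\},\qquad u_0=\mathbb EZ=2(P^+-P^-).$$
Then $|u_0|\le\varepsilon/8$ and $|u_0|\le1-s_0$.

Write $F(x)=W(r+x\mathbf e_i)$, with value $+\infty$ outside $L_j$. The chain stays in $L_j$, so $\mathbb EF(Z)$ is finite.

The law of $Z$ is a mixture of the uniform law on $\{\pm2\}$, with weight $s_0$, and the law of some $Z'$ with $(1-s_0)\mathbb EZ'=u_0$. For any mean-zero random variable $X\in[-2,2]$, convexity gives
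$$\mathbb EF(u_0+s_0X)\le s_0\frac{F(2)+F(-2)}2+(1-s_0)\mathbb EF(Z')=\mathbb EF(Z), \tag{7}$$
where terms of weight zero are omitted.

The objective in (3) is convex and lower semicontinuous in $(s,u)$, and concave and continuous in $m$. Both domains are compact and convex. By the minimax theorem (Sion, 1958), the minimum and maximum can be exchanged, so we may choose $(s,u)$ after $m$.

- If $|m|\le\varepsilon/8$, take $s=s_0$ and $u=u_0-s_0m$. Apply (7) with $X=\pm1-m$, taken with probabilities $(1\pm m)/2$. The cost $(1-s)^2+u^2$ is at most $3(1-s_0)^2+2m^2$.
- If $|m|>\varepsilon/8$, take $s=0$ and $u=u_0$, and apply (7) with $X=0$. The cost is $1+u_0^2\le Mm^2+(1-s_0)^2$.

Both choices are feasible, since $|u|\le\varepsilon/4$ and the right side of (7) is finite. Therefore
$$(\mathcal T_iW)(r)\le3(1-s_0)^2+\mathbb EW(r+Z\mathbf e_i).$$
Multiply by $\varphi(r)^2$, sum over each coset, and integrate over the cosets. By reversibility, the last term gives $\int W\varphi^2$. By Lemma 4, the first gives at most
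$$90k^3\int\big(\varphi(r+2\mathbf e_i)-\varphi(r)\big)^2dr\le360k^3\int(\partial_i\varphi)^2 .\qquad∎$$

*Proof of Theorem 2.* Fix an epoch $j$, a class $J=\{i_1,\dots,i_l\}$, and a test function $\varphi\ge0$ for $L_j$ with $\int\varphi^2=1$. Put
$$\Gamma_J=360k^3\sum_{i\in J}\int(\partial_i\varphi)^2 .$$
Lemma 5 and (4) give $\int W_0\varphi^2\le\theta\int W_0\varphi^2+\Gamma_J$. Since $W_0$ is minimal at $0$, we obtain $(1-\theta)W_0(0)\le\Gamma_J$. Convexity now yields
$$W_0(\theta r)\le\theta W_0(r)+(1-\theta)W_0(0)\le W_l(r)+\Gamma_J. \tag{8}$$

Consider the update of coordinate $i=i_h$ at step $t$, from the class vector $r$. Condition on $\mathcal F_t$ and on the earlier inputs of this class at step $t$. This fixes $r$ and $(s,u)$. The inputs within the class are conditionally independent given $\mathcal F_t$, so by Lemma 2 the conditional mean $m$ of $\xi_{t,i}$ satisfies $|m|\le\eta_{t,i}$.

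Bound the convex function $W_h$ by its chord between the points $r+(u\pm s)\mathbf e_i$. Then (3) gives, for this conditional expectation,
$$(1-s)^2+u^2+\mathbb E\,W_h\big(r+(s\xi_{t,i}+u)\mathbf e_i\big)\le W_{h-1}(r)+M\eta_{t,i}^2. \tag{9}$$

Take expectations and add (9) and (8) over all updates of the epoch up to time $T$. The $W$ terms telescope, and the class vector starts at a minimizer of $W_0$. The expected sum of $(1-s)^2+u^2$ over these updates is therefore at most $2^j\Gamma_J+M\sum\mathbb E\eta_{t,i}^2$. Summing over classes and taking the infimum over $\varphi$ gives the bound
$$360k^32^j\lambda(L_j)+M\sum_{t,i}\mathbb E\eta_{t,i}^2,$$
where $t$ ranges over the steps of the epoch up to $T$.

Multiplication by $\theta$ and removal of old content each contribute a correction of squared Euclidean norm at most $N2^{-j}$ per step. Thus the sum of $\mathbb EG_t$ over these steps is at most three times the last display, plus $6N$.

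By Lemma 3,
$$\lambda(L_j)\le4\chi^2\Big(\frac{36}{\delta^2}\lambda(K_{2^j})+\frac{\pi^2N}{\varepsilon^22^j}\Big).$$
Since the sets $K_t$ increase, $2^j\lambda(K_{2^j})\le2\sum_{2^{j-1}<t\le2^j}\lambda(K_t)$. Summing over the epochs with $2^j\le T$ gives
$$\sum_{t\le T}\mathbb EG_t\le C\chi^2\big(NT\Lambda_T+N\log(2T)\big)+CNTB_T .$$
Lemma 2 completes the proof. ∎

### B.3 Proof of Theorem 3

Let $\mathcal P$ denote convolution on $\mathbb Z^N$ with the law of $N$ independent Bernoulli$(\alpha)$ variables.

**Lemma 6.** *Let $K\supset[-1/2,1/2]^N$ be convex. If $g:\mathbb Z^N\to\mathbb R$ has finite support contained in a translate of $K$, then*
$$\|\mathcal Pg\|_2\le e^{-\sigma^2\lambda(K)/96}\|g\|_2 .$$

*Proof.* If probability measures satisfy $d\nu'=Z^{-1}e^{-\ell}d\nu$ with $\ell\ge0$, Jensen's inequality gives
$$\mathbb E_{\nu'}\ell\le-\log Z\le\mathbb E_\nu\ell. \tag{10}$$

Normalize $\|g\|_2=1$. Let $\nu_0$ have density proportional to $|\hat g|^2$ on $[-\pi,\pi]^N$, and put $d_i=\sin^2(\omega_i/2)$. The squared modulus of the Fourier multiplier of $\mathcal P$ is $\prod_i(1-4\sigma^2d_i)$. Let $\nu_1$ be $\nu_0$ reweighted by this product. Its normalizing constant is $Z_1=\|\mathcal Pg\|_2^2>0$. By (10),
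$$4\sigma^2\,\mathbb E_{\nu_1}\sum_id_i\le-\log Z_1. \tag{11}$$

Interpolate $\mathcal Pg$ by
$$\varphi(x)=\sum_{v\in\mathbb Z^N}(\mathcal Pg)(v)\prod_i(1-|x_i-v_i|)_+ .$$
This function vanishes outside a translate of $K+[-3/2,3/2]^N\subset4K$.

The hat function $(1-|x|)_+$ has inner products $\frac16,\frac23,\frac16$ with its shifts by $-1,0,1$. For its derivative they are $-1,2,-1$. The corresponding Fourier symbols are $1-2d_i/3$ and $4d_i$.

Put $\ell_i=-\log(1-2d_i/3)\in[0,\log3]$, and let $\nu_2$ be $\nu_1$ reweighted by $e^{-\sum_i\ell_i}$. Parseval's identity gives
$$\frac{\lambda(K)}{16}\le\frac{\int\|\nabla\varphi\|_2^2}{\int\varphi^2}=\mathbb E_{\nu_2}\sum_i\frac{4d_i}{1-2d_i/3}=6\,\mathbb E_{\nu_2}\sum_i(e^{\ell_i}-1).$$
By convexity, $e^{\ell_i}-1\le2\ell_i/\log3$ and $\ell_i\le d_i\log3$. Using (10) and then (11),
$$\frac{\lambda(K)}{16}\le\frac{12}{\log3}\mathbb E_{\nu_2}\sum_i\ell_i\le\frac{12}{\log3}\mathbb E_{\nu_1}\sum_i\ell_i\le12\,\mathbb E_{\nu_1}\sum_id_i\le-\frac3{\sigma^2}\log Z_1 .$$
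Thus $Z_1\le e^{-\sigma^2\lambda(K)/48}$. ∎

*Proof of Theorem 3.* (a) Suppose $k$ of the intervals in $A$ are neither $\emptyset$ nor $\mathbb R$. The outcomes can fall inside all of them or outside all of them. The two resulting values of $S_t(A)$ differ by $k$, and both must lie in $[-c|A|,c|A|]$. Hence $k\le2c|A|$. Each remaining interval has $p_{t,i}\in\{0,1\}$.

(b) Let $P$ be the law of the errors up to time $T$, and let $Q$ make them i.i.d. Bernoulli$(\alpha)$. The event $E=\{S_t\in K_t\text{ for all }t\le T\}$ has $P(E)=1$. Given $\mathcal F_t$, the errors of step $t$ are independent Bernoulli$(p_{t,i})$. Data processing, the chain rule and convexity of relative entropy give
$$-\log Q(E)\le\mathrm{KL}(P\|Q)\le\sum_{t,i}\mathbb E\,\mathrm{kl}(p_{t,i}\|\alpha)\le\frac{NT}{\sigma^2}\mathrm{CCE}_T .$$
The last step uses the bound $\mathrm{kl}(p\|\alpha)\le(p-\alpha)^2/\sigma^2$ for Bernoulli laws.

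Let $g_0$ be the unit mass at $0$, and let $g_t$ be the restriction of $\mathcal Pg_{t-1}$ to $K_t+\alpha t(1,\dots,1)$. Then $Q(E)=\|g_T\|_1=\|\mathcal Pg_T\|_1$, and $\mathcal Pg_T$ is supported in $\{0,\dots,T+1\}^N$. Cauchy–Schwarz and $T$ applications of Lemma 6 give
$$Q(E)\le(T+2)^{N/2}\exp\Big(-\frac{\sigma^2}{96}\sum_{t\le T}\lambda(K_t)\Big).$$
Combining the last two displays proves (b). ∎

### B.4 Proof of Theorem 4

The operation count is immediate. If $R<6H/b$, then $r_t=0$ and Lemma 1 gives validity. In this case $\mathrm{CCE}_T\le1\le C/D^2$. From now on assume $H/R\le b/6$.

**Validity.** We have $|u_{t,i}|\le2b+b/6\le\varepsilon$, and the update preserves $\sum_ir_{t,i}=0$. We show by induction that $\|r_t\|_\infty\le R$.

A vector in $[-R,R]^N$ with sum zero has at least $N/3$ coordinates that are at most $R/2$. On these coordinates $f_i\le H/R\le b/6$. Together with the symmetric statement, this gives $|\bar f|\le5b/6$.

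If $|f_i|<b$, then $R-|r_{t-1,i}|>H$, while the coordinate moves by at most $2$. If $f_i=b$, then $r_{t-1,i}>0$, $s_{t,i}=0$ and $-\varepsilon\le u_{t,i}\le0$. The case $f_i=-b$ is symmetric. This completes the induction, and Lemma 1 gives both coverage bounds.

**Efficiency.** Write $\|f\|^2=\sum_if_i^2$ and $V=\sum_i(f_i-\bar f)^2$. The observation about $N/3$ coordinates gives $V\ge\frac N3(|\bar f|-H/R)_+^2$. Hence
$$\|f\|^2=V+N\bar f^2\le7V+2NH^2/R^2. \tag{12}$$

Let $\psi(x)=\int_0^xf\ge0$. Where $|f(x)|<b$,
$$f'(x)=\frac H{(R-|x|)^2}=\frac{(|f(x)|+H/R)^2}H,$$
and $f'=0$ almost everywhere else. For almost every $x'$ with $|x'-x|\le2$, we claim that $f'(x')\le4(|f(x)|+H/R)^2/H$. This is immediate if $|f(x)|=b$ or $|f(x')|=b$. Otherwise $R-|x'|>H$, so $R-|x|\le2(R-|x'|)$, which gives the claim.

Since $16/H=1/28$, Taylor's formula yields, for $|d|\le2$,
$$\psi(x+d)\le\psi(x)+f(x)d+\frac{f(x)^2}{28}+\frac{16H}{R^2}. \tag{13}$$

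Put $d_i=r_{t,i}-r_{t-1,i}$ and $Y=\sum_if_is_i^\circ\xi_{t,i}$.

- If $|\mu^\circ|\le b/6$, then $\sum_if_id_i=Y-V-N\bar f\mu^\circ$, and $|N\bar f\mu^\circ|\le\|f\|^2/28+7N(\mu^\circ)^2$.
- Otherwise $\sum_if_id_i=-V$, and $|Y|\le Nb\le36N(\mu^\circ)^2/b$.

In both cases,
$$\sum_if_id_i\le Y-V+\frac{\|f\|^2}{28}+CN(\mu^\circ)^2. \tag{14}$$

The $f_i$ and $s_i^\circ$ are $\mathcal F_t$-measurable, so $\mathbb E[Y\mid\mathcal F_t]\le\|f\|^2/28+7\sum_i\eta_{t,i}^2$. Put $\Psi_t=\sum_i\psi(r_{t,i})$. Combining (12)–(14) gives
$$\mathbb E\Psi_t-\mathbb E\Psi_{t-1}\le-\frac{\mathbb E\|f\|^2}{28}+C\,\mathbb E\Big[\frac N{R^2}+\sum_i\eta_{t,i}^2+N(\mu^\circ)^2\Big].$$
The definition of the update also gives
$$G_t\le(1+b^{-2})\|f\|^2+(1+36b^{-2})N(\mu^\circ)^2 .$$
Finally, given $\mathcal F_t$, the input of a forced series is independent of all other inputs. Therefore
$$\mathbb E[(\mu^\circ)^2\mid\mathcal F_t]\le\frac1N\sum_i\eta_{t,i}^2+\frac1N+\frac1{N^2}\sum_{i\ne i'}\big|\mathrm{Cov}(\mathrm{err}_{t,i},\mathrm{err}_{t,i'}\mid\mathcal F_t)\big| .$$
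Sum over $t$, using $\Psi_0=0\le\Psi_T$ and $R\ge D/2$, to obtain
$$\sum_{t\le T}\mathbb EG_t\le CNT\big(D^{-2}+N^{-1}+\varrho_T+B_T\big).$$
Lemma 2 completes the proof. ∎

### B.5 Proof of Proposition 5

Let $h(v)=1/(\sqrt v+\epsilon_0)$. The level $a_t$ has bounded increments, rises when it is below $0$, and falls when it is above $1$. It is therefore bounded, so
$$\sum_{t\le T}g_th(v_t)=O(1). \tag{15}$$

Since $\mathrm{err}_t\in\{0,1\}$, we have $g_t^2=(1-2\alpha)g_t+\sigma^2$. Put $d_t=v_t-\sigma^2$, $\Delta_t=v_t-v_{t-1}$ and $\kappa=\beta/(1-\beta)$. The recursion for $v_t$ becomes
$$(1-2\alpha)g_t=d_t+\kappa\Delta_t .$$

All $v_t$ lie in $[0,1]$, and $h'\le-m$ on $(0,1]$ for $m=1/(2(1+\epsilon_0)^2)$. Let $F$ be an antiderivative of $h-h(\sigma^2)$. Then
$$d_tF'(v_t)\le-md_t^2,\qquad\Delta_tF'(v_t)\le F(v_t)-F(v_{t-1})-\tfrac m2\Delta_t^2 .$$
Cauchy–Schwarz and $g_t^2\ge\alpha^2$ give
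$$d_t^2+\tfrac\kappa2\Delta_t^2\ge\frac{(d_t+\kappa\Delta_t)^2}{1+2\kappa}\ge\frac{(1-2\alpha)^2\alpha^2}{1+2\kappa}.$$
The function $F$ is bounded on $[0,1]$, so summing over $t$ yields
$$\sum_{t\le T}g_t\big(h(v_t)-h(\sigma^2)\big)\le O(1)-\frac{m(1-2\alpha)\alpha^2}{1+2\kappa}\,T .$$
The claim follows from (15), $h(\sigma^2)=1/(\sigma+\epsilon_0)$ and $1+2\kappa=(1+\beta)/(1-\beta)$. ∎
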